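# Stochastic Hamiltonian Systems: A Short Proof of Talay's Exponential Decay Theorem, with an Application to the Implicit Euler Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_t,Y_t)$ be a dissipative Hamiltonian system with additive noise on the momentum. We assume that the Hamiltonian is uniformly convex in the momentum, that the velocity has bounded derivatives, that the force and its derivatives grow polynomially, and that a polynomial Lyapunov condition holds. Talay proved that, if $f$ and its derivatives grow polynomially, then all the spatial derivatives of $\mathsf E_{x,y}f(X_t,Y_t)-\int f\,d\mu$ decay exponentially in time, with polynomial weights in $(x,y)$; here $\mu$ is the invariant law. We give a short, self-contained proof. One explicit coupling yields both the convergence to $\mu$ and the bounds on the derivatives of all orders.

Under Talay's additional hypotheses for the implicit Euler scheme, we also recover the expansion of the error on $\int f\,d\mu$ in powers of the step-size.

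Keywords: stochastic Hamiltonian systems, coupling, Girsanov transformation, invariant measure, implicit Euler scheme

AMS Subject Classification: 60H10, 60J60, 60H35, 35K65

## 1. Introduction

We study the process $Z_t=(X_t,Y_t)$ in $\mathbf R^d\times\mathbf R^d$ which solves

$$
\begin{cases} dX_t=a(Z_t)\,dt,\\ dY_t=b(Z_t)\,dt+dW_t,\end{cases}
\qquad a:=\partial_yH,\quad b:=-\partial_xH-F\,\partial_yH, \tag{1.1}
$$

where $H$ is the Hamiltonian, $F$ is a friction coefficient and $W$ is a standard Brownian motion in $\mathbf R^d$. Write $P_t$ for its semigroup, $\mu$ for its invariant law, and

$$u(t,z):=P_tf(z)-\mu(f).$$

The main theorem of Talay [11, Theorem 3.1] states that every spatial derivative of $u(t)$ is bounded by a polynomial in $z$ times a decaying exponential in $t$. The noise is degenerate and $b$ need not be Lipschitz, so such bounds are not easily read off the derivatives of the stochastic flow.

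We have two aims. The first is a short proof of this theorem under Hypothesis 1.1 below, which is weaker than the hypothesis of [11]. Sections 2 and 3 contain the whole proof. The second is to derive the error expansion for the implicit Euler scheme [11, Theorem 5.1], which needs the further Hypothesis 4.1. This is done in Sections 4 and 5. No lemma of [11] is used.

The original proof first establishes ergodicity, by hypoellipticity, controllability and Markov chain theory. It then runs two inductions of energy estimates on the order of the derivatives, one in $L^2(\mu)$ and one in weighted Lebesgue spaces. For the Langevin equation, where $H=V(x)+|y|^2/2$ and $F$ is constant, Kopec [8] shortened it by using the ergodic theorem of Mattingly, Stuart and Higham [9], but kept the weighted Sobolev estimates. Other higher order energy estimates for that equation are due to C. Zhang [17] and Journel [7].

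Our argument is as follows. Given the trajectory issued from $z$, we build a path which starts from $z+w$ and meets it at time 1. After a change of probability with density $e^{\ell^w_1}$, this path solves (1.1). Hence

$$P_1g(z+w)=\mathsf E_z\big[g(Z_1)\,e^{\ell_1^w}\big], \tag{1.2}$$

and $w$ appears only in the density. Bounding the density from below gives the convergence to $\mu$. Differentiating it shows that $P_1$ turns a bound on $g$ into bounds on all the derivatives of $P_1g$. It remains to write $u(t)=P_1u(t-1)$. The tools are the formulas of Itô and Girsanov, the Burkholder–Davis–Gundy inequality, and the Sobolev embedding on a ball.

Several ingredients come from earlier work.

- Coupling by change of measure is due to Arnaudon, Thalmaier and Wang [2]. The closest work to ours is that of Guillin and Wang [3]. They obtain (1.2) and a first order derivative formula when $a$ is linear in $y$ and independent of $x$, in which case the shift is deterministic; see also X. Zhang [18].
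- For nonlinear $a$, Wang and Zhang [14] remark that such a coupling seems hard to construct, and use Malliavin calculus. When the drift is not Lipschitz, their gradient bound contains the exponential of the Lyapunov function.
- Feedback gains which blow up at the terminal time appear in Wang [13] and, for Langevin dynamics, in Altschuler, Chewi and Zhang [1]. Steering the noiseless coordinates through the noisy ones is an idea of Hairer [4].
- Combining long time decay with smoothing over one unit of time is a familiar strategy. Ye and Zhang [16] use it for second and some third derivatives, for Langevin dynamics with bounded Hessian.
- The contraction argument in Proposition 2.1 is the proof of Harris' theorem by Hairer and Mattingly [5]; see also [6].

What we add is the feedback (2.3). It handles nonlinear $a$, and all its derivatives in $w$ obey deterministic bounds. This is why (1.2) can be differentiated to any order with only polynomial losses.

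**Notation and assumptions.** The generator of (1.1) is $L=a\cdot\partial_x+b\cdot\partial_y+\frac12\Delta_y$. Let $\mathcal P$ be the class of smooth functions which have polynomial growth together with all their derivatives. The constants $c,C,N>0$ may change from line to line. Throughout we assume the following.

**Hypothesis 1.1.** The functions $H$ and $F$ belong to $\mathcal P$, and all the derivatives of $a=\partial_yH$ of order at least one are bounded. There are $\nu,\delta,M>0$ and a $\mathcal C^2$ function $\Gamma\ge1$ with polynomial growth such that

$$\partial_{yy}H\ge\nu I, \tag{1.3}$$

$$\Gamma(z)\ge\delta|z|^\nu,\qquad L\Gamma\le-\delta\Gamma+M,\qquad|\partial_y\Gamma|^2\le M\Gamma. \tag{1.4}$$

*Remark* 1.1. This follows from Hypothesis 1.1 of [11]. In the notation of that paper, take $\Gamma=H+R+M+1$, use its conditions (1.17), (1.20), (1.21), (1.23), and adjust the constants. Its conditions (1.18), (1.19) and (1.22) are not needed for Theorem 3.1. As printed, [11] also asks that $\partial_yH$ itself be bounded. This is incompatible with (1.3) and with the examples given there, and we do not assume it.

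**Example 1.1.** For $d=1$, $F=1$ and $H=x^4/4+y^2/2$, take $\Gamma=1+H+xy/2+x^2/4$. Then $L\Gamma=(1-y^2-x^4)/2$, and Hypothesis 1.1 holds. So does Hypothesis 4.1 below.

## 2. Moments, coupling and ergodicity

**Lemma 2.1.** *The solution of* (1.1) *does not explode. For every integer $p\ge1$ there is $K_p>0$ such that*

$$P_t\Gamma^p\le e^{-\delta t/2}\,\Gamma^p+K_p\quad\text{for all }t\ge0. \tag{2.1}$$

*Proof.* By (1.4), $L\Gamma^p\le-p\delta\Gamma^p+C\Gamma^{p-1}\le-\frac\delta2\Gamma^p+C$. Apply Itô's formula to $e^{\delta t/2}\Gamma^p(Z_t)$ up to the exit time from a ball, and let the radius tend to infinity. Since $\Gamma\to\infty$ at infinity, there is no explosion, and Fatou's lemma gives (2.1). □

In particular, each moment of $Z_t$ is bounded by a polynomial in the initial point, uniformly in $t$.

We now fix $z$ and let $Z$ be the solution issued from $z$. For $w=(w_1,w_2)\in\mathbf R^{2d}$ we look for a shift $\zeta_t=(\xi_t,\eta_t)$ which goes from $w$ to $0$ in unit time. Since the first equation of (1.1) contains no noise, the shifted path has to satisfy it exactly. This forces

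$$\dot\xi_t=a(Z_t+\zeta_t)-a(Z_t),\qquad\xi_0=w_1. \tag{2.2}$$

We are free to choose $\eta$. By (1.3), a momentum shift opposite to $\xi$ pulls $\xi$ towards $0$. We therefore take

$$\boxed{\ \eta_t=-\frac{k}{1-t}\,\xi_t+(1-t)(w_2+kw_1),\qquad k:=\frac{3+\sup\|\partial_xa\|}{\nu}.\ } \tag{2.3}$$

For each path of $Z$, (2.2)–(2.3) is an ordinary differential equation for $\xi$, with a Lipschitz right hand side on every $[0,T]$, $T<1$. Its solution on $[0,1)$ is adapted and smooth in $w$, and $\zeta_0=w$. In Sections 2 and 3, $\partial^\alpha$ denotes a derivative in $w$.

**Lemma 2.2.** *For every $r>0$ and every multi-index $\alpha$ there is a deterministic constant $C$, independent of $z$, such that*

$$|\partial^\alpha\zeta_t|\le C(1-t),\qquad|\partial^\alpha\dot\eta_t|\le C\qquad\text{for }|w|\le r,\ 0\le t<1.$$

*Proof.* We show by induction on $|\alpha|$ that $v:=\partial^\alpha\xi$ is $O((1-t)^2)$. By (2.3), this implies the first bound. From (2.2),

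$$\dot v=A_tv+S_t\,\partial^\alpha\eta+e_t.$$

If $\alpha=0$, then $e_t=0$, and $A_t,S_t$ are the averages of $\partial_xa,\partial_ya$ over the segment $[Z_t,Z_t+\zeta_t]$. If $\alpha\ne0$, then $A_t,S_t$ are the values of $\partial_xa,\partial_ya$ at $Z_t+\zeta_t$, and $e_t$ is a finite sum of products of a derivative of $a$ with factors $\partial^\beta\zeta_t$, $0<|\beta|<|\alpha|$. Thus $e_t=O(1-t)$ by the induction hypothesis. In both cases (2.3) gives

$$\dot v=\Big(A_t-\frac k{1-t}S_t\Big)v+O(1-t). \tag{2.4}$$

Since $S_t\ge\nu I$, the choice of $k$ yields

$$\frac d{dt}|v|^2\le-\frac6{1-t}|v|^2+C(1-t)|v|\le-\frac5{1-t}|v|^2+C(1-t)^3.$$

So the derivative of $(1-t)^{-5}|v|^2$ is at most $C(1-t)^{-2}$. Integrating, we get $|v|^2\le C(1-t)^4$, which completes the induction.

Now (2.4) shows that $\dot v=O(1-t)$. The second bound follows from

$$\dot\eta_t=-\frac k{1-t}\dot\xi_t-\frac k{(1-t)^2}\xi_t-(w_2+kw_1).\qquad\square$$

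Set $\zeta_1=0$ and

$$Z^w_t:=Z_t+\zeta_t,\qquad\theta^w_t:=b(Z^w_t)-b(Z_t)-\dot\eta_t,\qquad\ell^w_t:=\int_0^t\theta^w_s\cdot dW_s-\frac12\int_0^t|\theta^w_s|^2ds.$$

Then $Z^w_0=z+w$ and $Z^w_1=Z_1$. Moreover, $Z^w$ satisfies (1.1) on $[0,1]$ with $W$ replaced by $W^w_t:=W_t-\int_0^t\theta^w_s\,ds$. By Lemma 2.2, $1+|Z_t|$ and $1+|Z^w_t|$ are comparable for $|w|\le r$. As $b\in\mathcal P$, the same lemma gives

$$|\partial^\alpha\theta^w_t|\le C(1+|Z^w_t|)^N\quad\text{for }|w|\le r, \tag{2.5}$$

where $C$ and $N$ do not depend on $z$, $w$ or $t$.

**Lemma 2.3.** *The measure $\mathsf Q^w:=e^{\ell^w_1}\mathsf P$ is a probability. Under it, $W^w$ is a Brownian motion and $Z^w$ is the solution of* (1.1) *issued from $z+w$. Hence, for Borel $g$ with polynomial growth,*

$$P_tg(z+w)=\mathsf E\big[g(Z^w_t)\,e^{\ell^w_t}\big],\qquad0\le t\le1. \tag{2.6}$$

*Proof.* Let $T_n$ be the first time at which $|Z^w_t|\ge n$. By (2.5), $\theta^w$ is bounded before $T_n$. Girsanov's theorem shows that, under $e^{\ell^w_{1\wedge T_n}}\mathsf P$, the process $Z^w$ solves (1.1) up to time $1\wedge T_n$. The coefficients are locally Lipschitz, so uniqueness in law holds and

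$$\mathsf E\,e^{\ell^w_1}\ge\mathsf E\big[e^{\ell^w_{1\wedge T_n}};\,T_n>1\big]=\mathsf P_{z+w}\Big(\sup_{t\le1}|Z_t|<n\Big).$$

The right hand side tends to 1 by Lemma 2.1. Thus the positive local martingale $e^{\ell^w}$ is a martingale, and Girsanov's theorem applies on $[0,1]$. □

At $t=1$, (2.6) is the identity (1.2). Our first use of it is the following.

**Proposition 2.1.** *The process has a unique invariant probability $\mu$, and $\mu$ has moments of all orders. For every integer $p\ge1$ there are $C,\gamma>0$ such that, for all Borel $g$ with $|g|\le\Gamma^p$,*

$$|P_tg-\mu(g)|\le Ce^{-\gamma t}\,\Gamma^p\quad\text{for all }t\ge0. \tag{2.7}$$

*Proof.* By (1.2), the laws $P_1(z,\cdot)$ and $P_1(z+w,\cdot)$ both dominate the measure $\mathsf E[e^{-|\ell^w_1|};Z_1\in\cdot\,]$. By Jensen's inequality, its mass is at least $\exp(-\mathsf E|\ell^w_1|)$. By (2.5) and Lemma 2.1, $\mathsf E|\ell^w_1|$ is bounded when $z$ and $w$ are bounded. So for $z,z'$ in a bounded set, $P_1(z,\cdot)$ and $P_1(z',\cdot)$ can be coupled so as to agree with a probability bounded away from zero.

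Put $V=\Gamma^p$, $\lambda=e^{-\delta/2}$, $K=K_p$ and $\Sigma=V(z)+V(z')$. Let $\varepsilon\in(0,1)$ be a lower bound for that probability on the bounded set $\{\Sigma\le r\}$, where $r:=4K/(1-\lambda)$. Let $\kappa:=4K/\varepsilon$. Suppose that $|g(z)-g(z')|\le\kappa+\Sigma$ for all $z,z'$. Use the above coupling if $\Sigma\le r$, and any coupling otherwise. By (2.1),

$$|P_1g(z)-P_1g(z')|\le\begin{cases}(1-\varepsilon)\kappa+\lambda\Sigma+2K=(1-\frac\varepsilon2)\kappa+\lambda\Sigma&\text{if }\Sigma\le r,\\[2pt] \kappa+\lambda\Sigma+2K\le\kappa+\frac{1+\lambda}2\Sigma&\text{if }\Sigma>r.\end{cases}$$

In both cases this is at most $\rho(\kappa+\Sigma)$, with a fixed $\rho<1$. Iterate, and use (2.1) for the fractional part of $t$. For $|g|\le V$ we obtain

$$|P_tg(z)-P_tg(z')|\le Ce^{-\gamma t}\big(V(z)+V(z')\big). \tag{2.8}$$

Integrating in $z'$ against $P_s(z,\cdot)$ gives $|P_tg-P_{t+s}g|\le Ce^{-\gamma t}V$ for all $s\ge0$. Hence $P_t(z,\cdot)$ converges, in total variation weighted by $V$, to a probability $\mu$, and (2.7) holds. The limit does not depend on $p$, nor, by (2.8), on $z$. It is therefore invariant, and it is the only invariant probability. □

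## 3. Exponential decay of the derivatives of all orders

We can now prove the main result, Theorem 3.1 of [11]. The rate that we obtain does not depend on the order of the derivative.

**Theorem 3.1.** *Assume Hypothesis* 1.1 *and let $f\in\mathcal P$. Then $u(t,\cdot)$ is smooth, and there is $\gamma>0$ with the following property. For every integer $m\ge0$ there are $C$ and $N$ such that*

$$\boxed{\ |D^mu(t,z)|\le C(1+|z|)^Ne^{-\gamma t}\quad\text{for all }t\ge0,\ z\in\mathbf R^{2d}.\ } \tag{3.1}$$

The only missing step is to differentiate (2.6).

### 3.1. Estimates over one unit of time

**Lemma 3.1.** *Let $m\ge0$ and $p\ge1$ be integers.*

(i) *If $g$ is Borel and $|g|\le\Gamma^p$, then $P_1g$ is smooth and $|D^mP_1g(z)|\le C(1+|z|)^N$, where $C$ and $N$ do not depend on $g$.*

(ii) *If $g\in\mathcal P$, then $P_tg$ is smooth and $|D^mP_tg(z)|\le C(1+|z|)^N$, where $C$ and $N$ do not depend on $t\in[0,1]$.*

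*Proof.* Take $t=1$ in case (i). For $w$ in the open unit ball $\mathbb B$ of $\mathbf R^{2d}$, set

$$\psi(w):=g(Z^w_t),\qquad\Phi(w):=\psi(w)\,e^{\ell^w_t},$$

so that $P_tg(z+w)=\mathsf E\,\Phi(w)$. In case (i), $\psi(w)=g(Z_1)$ does not depend on $w$. In case (ii), the chain rule and Lemma 2.2 apply. In both cases $\psi$ is smooth and

$$|\partial^\alpha\psi(w)|\le C(1+|Z^w_t|)^N. \tag{3.2}$$

By (2.5), $s\mapsto(w\mapsto\theta^w_s)$ is an adapted process with bounded paths in each Sobolev space $\mathcal W^{n,2}(\mathbb B)$. Its stochastic integral is thus defined in each of these Hilbert spaces. By the Sobolev embedding, $\ell^w_t$ has a version which is smooth in $w$, and whose derivatives are computed under the integral sign. For fixed $w$, substituting $dW=dW^w+\theta^wds$ gives

$$\partial^\alpha\ell^w_t=\int_0^t\partial^\alpha\theta^w_s\cdot dW^w_s+\int_0^t\Big(\theta^w_s\cdot\partial^\alpha\theta^w_s-\frac12\partial^\alpha|\theta^w_s|^2\Big)ds.$$

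Under $\mathsf Q^w$, $W^w$ is a Brownian motion and $Z^w$ solves (1.1) from $z+w$. Apply (2.5), (3.2), Lemma 2.1 and the Burkholder–Davis–Gundy inequality. They show that each $\mathsf Q^w$-moment of $\partial^\alpha\ell^w_t$ and of $\partial^\alpha\psi(w)$ is bounded by a polynomial in $|z|$, uniformly in $w\in\mathbb B$.

Now $\partial^\alpha\Phi=e^{\ell^w_t}\,\Pi_\alpha$, where $\Pi_\alpha$ is a fixed polynomial in these variables. By Hölder's inequality,

$$\mathsf E|\partial^\alpha\Phi(w)|=\mathsf E^{\mathsf Q^w}|\Pi_\alpha|\le C(1+|z|)^N\quad\text{for all }w\in\mathbb B.$$

Integrate over $\mathbb B$ and use the embedding of $\mathcal W^{m+2d+1,1}(\mathbb B)$ in $\mathcal C^m_b(\mathbb B)$. This gives

$$\mathsf E\,\|\Phi\|_{\mathcal C^m_b(\mathbb B)}\le C(1+|z|)^N.$$

By dominated convergence, $\mathsf E\,\Phi(w)$ is of class $\mathcal C^m$ on $\mathbb B$, and its derivatives obey the same bound. Take $w=0$. □

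### 3.2. Proof of Theorem 3.1

For $t\le1$, (3.1) is Lemma 3.1(ii). Choose $p$ such that $|f|\le C\Gamma^p$. For $t\ge1$, Proposition 2.1 gives $|u(t-1)|\le Ce^{-\gamma t}\Gamma^p$. Since $u(t)=P_1u(t-1)$, Lemma 3.1(i) gives (3.1). □

*Remark* 3.1. For $t\ge1$, the proof only requires $f$ to be Borel with polynomial growth.

## 4. Moments of the implicit Euler scheme

Write $B=(a,b)$. The implicit Euler scheme with step-size $h\le1$ is

$$Z^h_{n+1}-hB(Z^h_{n+1})=Z^h_n+(0,W_{(n+1)h}-W_{nh}). \tag{4.1}$$

We add the following conditions. They are contained in (1.18), (1.19) and Hypothesis 4.1 of [11].

**Hypothesis 4.1.** One has $\nu\le F\le M$ and $H\ge\nu|z|^2-M$. The function $\Gamma$ is convex. There is $h_0>0$ such that $\det(I+h^2\,\partial_{xx}H\,\partial_{yy}H)>0$ everywhere, for all $0<h\le h_0$.

The second derivatives of $\Gamma$ need not be bounded, which makes the effect of the noise on $\Gamma$ hard to control in discrete time. We use another Lyapunov function, of the type used by Wu [15].

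**Lemma 4.1.** *Assume Hypotheses* 1.1 *and* 4.1. *There are smooth functions $G\ge1$ and $\Lambda\ge0$ such that $G\ge c|z|^2$, $|\partial_yG|^2\le CG$, $\partial_{yy}G$ is bounded, $\Lambda\to\infty$ at infinity and, for all small $h$,*

$$G(z-hB(z))\ge G(z)+ch\Lambda(z)\quad\text{for all }z. \tag{4.2}$$

*Proof.* Adding a constant to $H$, we may suppose that $H\ge1+\nu|z|^2$. The matrix $\partial_{xx}H\,\partial_{yy}H$ is similar to $(\partial_{yy}H)^{1/2}\partial_{xx}H(\partial_{yy}H)^{1/2}$, and has no eigenvalue in $(-\infty,-h_0^{-2}]$. With (1.3), this gives $\partial_{xx}H\ge-CI$.

Let $y_*(x)$ be the minimizer of $H(x,\cdot)$. It is smooth and Lipschitz, by the implicit function theorem. Put $q:=y-y_*(x)$ and $U(x):=H(x,y_*(x))$. Since $\nabla U=\partial_xH(x,y_*)$, we have

$$\nu|q|\le|a|\le C|q|,\qquad H\ge U+\tfrac\nu2|q|^2,\qquad b=-\nabla U+O(|q|),\qquad D^2U\ge-CI.$$

At the point $(x,y_*(x))$, (1.4) and $\Delta_y\Gamma\ge0$ give $\delta\Gamma-M\le\nabla U\cdot\partial_y\Gamma\le|\nabla U|\sqrt{M\Gamma}$. Hence $|\nabla U|\to\infty$ at infinity.

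Fix $\tau>0$ with $\tau D^2U\ge-\frac12I$. The map $\mathrm{Id}+\tau\nabla U$ is strongly monotone, so it is a diffeomorphism with a Lipschitz inverse $\pi$ (Moreau's proximal map). The field

$$\chi(x):=x-\pi(x)=\tau\nabla U(\pi(x))$$

is Lipschitz, and $|\chi|\to\infty$ at infinity. Taylor's formula at $\pi(x)$ gives

$$\nabla U\cdot\chi\ge\frac1{2\tau}|\chi|^2,\qquad U\ge1+\frac3{4\tau}|\chi|^2.$$

Set $\Lambda:=|q|^2+|\chi|^2$ and $G:=H+\varepsilon\,q\cdot\chi$. Since $H\ge1+c\Lambda$, for small $\varepsilon>0$ we have $G\ge(1+H)/2$. As $\partial_yG=a+\varepsilon\chi$, all the stated properties except (4.2) follow.

Let primes denote values at $z-hB(z)$. We have $B\cdot\nabla H=-F|a|^2$, and $D^2H(\tilde z)[B,B]\ge\frac\nu2|b|^2-C|a|^2$ at every point $\tilde z$. For small $h$, Taylor's formula therefore gives

$$H'-H\ge ch|q|^2+ch^2|b|^2.$$

Next, $q'-q=-hb+O(h|q|)=h\nabla U+O(h|q|)$ and $\chi'-\chi=O(h|q|)$. Hence

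$$
\begin{aligned}
q'\cdot\chi'-q\cdot\chi&=(q'-q)\cdot\chi+q'\cdot(\chi'-\chi)\\
&\ge\frac h{2\tau}|\chi|^2-Ch|q|\big(|\chi|+|q|+h|b|\big)\\
&\ge\frac h{4\tau}|\chi|^2-Ch|q|^2-Ch^3|b|^2.
\end{aligned}
$$

For $\varepsilon$ small enough, these two inequalities give (4.2). □

By (4.2), every solution of $z=z'+\lambda hB(z)$ with $0\le\lambda\le1$ satisfies $G(z)\le G(z')$. Schaefer's fixed point theorem then shows that (4.1) is solvable for small $h$. If there are several solutions, fix any Borel choice. This defines a Markov chain.

**Lemma 4.2.** *Assume Hypotheses* 1.1 *and* 4.1. *For every integer $p\ge1$, $\mu^h(G^p)$ is bounded uniformly over all small $h$ and all invariant probabilities $\mu^h$ of the chain.*

*Proof.* By Lemma 4.1, $\Delta_yG^{p+1}\le CG^p$ and $\sqrt G$ is Lipschitz in $y$. Itô's formula gives

$$\mathsf E\,G^{p+1}(z+(0,W_h))\le G^{p+1}(z)+ChG^p(z).$$

Combine this with (4.1) and (4.2). For the chain issued from $z$, all the expectations below are finite by induction on $n$, and

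$$\mathsf E\,G^{p+1}(Z^h_{n+1})+ch\,\mathsf E\,(G^p\Lambda)(Z^h_{n+1})\le\mathsf E\,G^{p+1}(Z^h_n)+Ch\,\mathsf E\,G^p(Z^h_n).$$

Since $\Lambda\to\infty$, there is $C'$ such that $cG^p\Lambda\ge(C+1)G^p-C'$. Summing over $n$, we get

$$\frac1J\sum_{n=1}^J\mathsf E\,G^p(Z^h_n)\le C'+\frac{(C+1)\,G^{p+1}(z)}{hJ}. \tag{4.3}$$

By invariance, for every $r>0$,

$$\mu^h(G^p\wedge r)\le\int\Big(C'+\frac{(C+1)\,G^{p+1}}{hJ}\Big)\wedge r\;d\mu^h.$$

Let $J\to\infty$, and then $r\to\infty$. □

*Remark* 4.1. When (4.1) has a unique solution, as is understood in [11], that solution depends continuously on the right hand side. The chain is then Feller, and (4.3) gives the existence of $\mu^h$ by the Krylov–Bogoliubov argument. We neither use nor prove the uniqueness of $\mu^h$.

## 5. Expansion of the error on the invariant measure

The next result gives Theorem 5.1 of [11]. Such expansions go back to Talay and Tubaro [12]. We use the Poisson equation, as do Mattingly, Stuart and Tretyakov [10].

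**Theorem 5.1.** *Assume Hypotheses* 1.1 *and* 4.1, *and let $f\in\mathcal P$. There are real numbers $C_1,C_2,\dots$ such that, for every integer $K\ge0$, all small $h$ and every invariant probability $\mu^h$ of* (4.1),

$$\mu(f)-\mu^h(f)=C_1h+\dots+C_Kh^K+O(h^{K+1}). \tag{5.1}$$

*Proof.* By Theorem 3.1, $\phi:=\int_0^\infty u(t)\,dt$ belongs to $\mathcal P$. By Itô's formula and the semigroup property,

$$\int_0^sP_tL\phi\,dt=P_s\phi-\phi=-\int_0^su(t)\,dt.$$

Dividing by $s$ and letting $s\to0$ gives $L\phi=\mu(f)-f$.

The invariance of $\mu^h$ and (4.1) imply

$$\int\mathsf E\,\phi(z+(0,W_h))\,\mu^h(dz)=\int\phi(z-hB(z))\,\mu^h(dz).$$

Expand both integrands to order $K+1$ in $h$. The remainders are bounded by $Ch^{K+2}(1+|z|)^N$, so Lemma 4.2 gives

$$\sum_{j=1}^{K+1}h^j\mu^h(\mathcal A_j\phi)=O(h^{K+2}),\qquad\mathcal A_j\phi:=\frac1{j!}\Big(2^{-j}\Delta_y^j\phi-D^j\phi[-B,\dots,-B]\Big)\in\mathcal P.$$

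Since $\mathcal A_1=L$, this reads

$$\mu(f)-\mu^h(f)=-\sum_{j=1}^Kh^j\mu^h(\mathcal A_{j+1}\phi)+O(h^{K+1}).$$

For $K=0$ this is (5.1). If (5.1) holds to order $K-1$ for all functions in $\mathcal P$, apply it to each $\mathcal A_{j+1}\phi$ to obtain it to order $K$. In particular, $C_1=-\mu(\mathcal A_2\phi)$. □

## 6. Conclusion

Under Hypothesis 1.1, the exponential decay of $u$ and of all its derivatives follows from the single identity (2.6). The force $b$ plays no part in the construction of the coupling and enters only through the Girsanov density. For this reason its derivatives cost only polynomial factors.

Sections 2 and 3 do not use the Hamiltonian form of the system. They apply unchanged to any $b\in\mathcal P$ and any smooth $a$ with bounded derivatives such that $v\cdot\partial_ya\,v\ge\nu|v|^2$, provided that (1.4) holds. They do use the fact that the noise is additive, and we make no claim for a state dependent diffusion matrix.
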